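# The Price of Stragglers in Collaborative Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $n$ nodes that minimize the average of their local losses, where node $i$ needs $\tau_i$ seconds per gradient. The deadline of `QuanTimed-DSGD` (Reisizadeh et al., 2019) is designed so that learning proceeds at the average of these times rather than their maximum. We determine how far this goal can be met when slow nodes stay slow. For smooth, strongly convex local losses with condition number $\kappa$, no algorithm converges faster than $e^{-\rho t}$ in wall-clock time $t$, where
$$\frac1n\sum_{i=1}^n\frac{(e^{\rho\tau_i}-1)^2}{2e^{\rho\tau_i}-1}=\frac1{\kappa-1}.$$
An explicit method attains the exponent $\rho/2$ with one gradient in progress per node, and $P\rho/(P+1)$ with $P$ in progress. For large $\kappa$, the price of stragglers is therefore the *root mean square* of the computation times. For non-convex losses the price is a weak-$L^1$ norm of the times, which we establish up to a factor $O(\sqrt{\log\log n})$. The average time is thus unattainable in the first setting and improvable in the second.

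## 1 Introduction

In collaborative learning, each node holds data that no other node can process. A method that converges exactly must therefore use every node, including the slowest. Reisizadeh et al. (2019) address slow nodes by stopping all gradient computations at a common deadline. With random processing speeds $V$, this replaces the time $\mathbb E[1/V_{\min}]$ per unit of work by $\mathbb E[1/V]$.

Their model redraws every speed at every iteration, so a node that misses one deadline can meet the next. If a node stays slow, the deadline must either accommodate it or exclude its data. We ask whether any method can still run at the average computation time in this case. The question is meaningful because Reisizadeh et al. assume that *each* loss is smooth, so one node carries only a $1/n$ share of the curvature bound.

We answer it in both of their settings. For strongly convex losses, we identify the optimal convergence exponent for every list of computation times. It is exact in the limit of overlapping computations, and within a factor of two without overlap. For large $\kappa$, each constant-factor reduction of the error eventually costs order $\sqrt\kappa\,\tau_{\rm rms}$ seconds, where $\tau_{\rm rms}$ is the root mean square of the times. This can be $\sqrt n$ times faster than synchronous acceleration, and $\sqrt n$ times slower than acceleration at the average time. For non-convex losses, we obtain bounds that match up to $O(\sqrt{\log\log n})$ and can beat the average time by an unbounded factor.

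One idea underlies both strongly convex bounds: strong convexity is a budget that the nodes divide among themselves. To sustain the exponent $\rho$, node $i$ needs a share that depends only on $\rho\tau_i$. Our method runs each node on its own clock and spends no more than that share. Our hard instance forces every node to spend its share on the same minimizer.

**Related Work.** Tyurin and Richtárik (2023, 2024) established optimal time complexities for nodes with fixed computation times and different losses. Their noise-free term is proportional to $\max_i\tau_i$, which is unavoidable if only the average loss is smooth. Later work mainly concerns the term caused by gradient noise (Maranjyan and Richtárik, 2025; Mahran et al., 2026; Tyurin, 2026). Methods that store old gradients have unaccelerated guarantees in terms of maximal delays, epochs or average staleness (Gürbüzbalaban et al., 2017; Mishchenko et al., 2018; Gu et al., 2021). Gradient sliding (Lan and Ouyang, 2022) evaluates two summands at different frequencies, and gives an upper bound of root-mean-square order when there are two speeds. We know of no earlier matching bounds for arbitrary times and individually smooth losses.

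For a single node, the optimal contraction factor is $1-\kappa^{-1/2}$. It is attained by the triple momentum method (Van Scoy et al., 2018), and the lower bound is due to Drori and Taylor (2022). Our formula reduces to this factor for equal times, and Lemma 2 is a robust variant of the Drori–Taylor construction. Our upper bound uses dissipativity (Hu and Lessard, 2017). The idea of connecting delayed systems through energy inequalities comes from teleoperation (Anderson and Spong, 1989), and Hatanaka et al. (2018) used it in distributed optimization. Our non-convex method combines weight prediction (see Kosson et al., 2021) with error feedback (Seide et al., 2014). The non-convex lower bound is a direct application of the function of Carmon et al. (2020).

## 2 Problem Setup

Starting from $x=0$, the nodes aim to minimize
$$f(x)=\frac1n\sum_{i=1}^n f_i(x),$$
where $f_i$ is the empirical loss of node $i$. We seek dimension-free rates and take $x\in\ell^2$. The upper bounds hold unchanged in $\mathbb R^p$.

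**Computation Model.** A query to node $i$ at a point $x$, started at time $s$, returns $(f_i(x),\nabla f_i(x))$ at time $s+\tau_i$. The times are known and ordered as $\tau_{\max}=\tau_1\ge\dots\ge\tau_n>0$. We write
$$\tau_{\rm rms}=\Big(\frac1n\sum_i\tau_i^2\Big)^{1/2},\qquad \tau_{\rm avg}=\frac1n\sum_i\tau_i,\qquad \tau_{\rm wk}=\max_i\frac{i\,\tau_i}{n}.$$
Then $\tau_{\rm wk}\le\tau_{\rm avg}\le\tau_{\rm rms}\le\tau_{\max}$ and $\tau_{\rm avg}\le(1+\ln n)\tau_{\rm wk}$.

**Algorithms.** An algorithm chooses its queries, their starting times and its output $\hat x_t$ using a random seed and the answers received so far. Our lower bounds require only that it almost surely starts finitely many queries in finite time. There is no linear-span assumption. An algorithm has *depth* $P$ if no node ever has more than $P$ queries in progress.

We count computation time only, and treat communication as exact and immediate. The lower bounds therefore hold on every graph and with every quantizer. Alternatively, $\tau_i$ may include a round trip to one node that does the bookkeeping, in which case depth $P>1$ arises naturally.

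## 3 Proposed `SelfTimed` Methods

In this section we replace the common deadline by a separate clock at each node. Both methods first spend $\tau_{\max}$ seconds computing all the gradients $\nabla f_i(0)$, and then reset the time to zero.

**Dividing the Strong Convexity.** Suppose each $f_i$ is $K$-smooth and $\mu$-strongly convex, with $\kappa=K/\mu>1$. The function $\varphi(u)=(e^u-1)^2/(2e^u-1)$ increases from $0$ to $\infty$ on $[0,\infty)$. Hence there is a unique $\rho>0$ with
$$\frac1n\sum_{i=1}^n\varphi(\rho\tau_i)=\frac1{\kappa-1}.\tag{1}$$
Define
$$r_i=e^{-\rho\tau_i},\qquad \theta_i=1-r_i,\qquad \nu_i=\varphi(\rho\tau_i)=\frac{\theta_i^2}{1-\theta_i^2},\qquad c_i=\frac{2\theta_i}{1+\theta_i}.$$
The functions $h_i=(f_i-\frac\mu2\|\cdot\|^2)/(K-\mu)$ are convex and $1$-smooth. By (1), the minimizer $x^*$ of $f$ satisfies
$$\sum_i\big(\nabla h_i(x^*)+\nu_ix^*\big)=0.\tag{2}$$

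**Algorithm Update.** Fix a depth $P\ge1$ and put $\rho_P=P\rho/(P+1)$. Node $i$ keeps $P+1$ registers, each a triple $(a,b,s)$ of vectors. It divides time into slots $I_{i,k}=[k\tau_i/P,(k+1)\tau_i/P)$, and register $k \bmod (P+1)$ is *active* in slot $k$. The shared model $x(t)$ is the solution of
$$\sum_i\big(b_i+c_i(x(t)-a_i)+\nu_ix(t)\big)=0,\tag{3}$$
where $a_i,b_i$ come from the active registers. It changes only at slot boundaries.

> **Algorithm 1:** `SelfTimed-TM` at node $i$
>
> 1. Set every register to $(0,\nabla h_i(0),0)$.
> 2. At the end of each slot, let $z$ be the mean of $x(t)$ over the slot with weight $e^{2\rho_Pt}$. With that slot's register $(a,b,s)$, form
> $$\hat z=z+r_i(z-a),\qquad y=r_i^2s+(1-r_i^2)\hat z,$$
> and start a query at $y$.
> 3. When the query returns, put $\eta=\nabla h_i(y)-b$ and replace that register by
> $$(a^+,b^+,s^+)=\big(\hat z-(\theta_i/\nu_i)\eta,\ \ b+\theta_i\eta,\ \ y-r_i\eta\big).$$

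A query lasts $P$ slots, so it returns exactly when its register next becomes active. Given a total time $t\ge3\tau_{\max}$, let $T=t-2\tau_{\max}$, and let $a_i^+$ be produced by the last slot of node $i$ that ends by time $T$ on the reset clock. The output is $\hat x_t=\sum_i\nu_ia_i^+/\sum_i\nu_i$, which is available in time.

**Predicted Gradients.** For non-convex losses, the model follows a continuous path with $x(t)=0$ for $t\le0$. Put $H_i=6\tau_i$ and $D_i=2H_i$, and define
$$\tilde x_i(t)=2x(t-D_i)-x(t-2D_i),$$
$$G_i(t)=\nabla f_i(\tilde x_i(t))+\nabla f_i(x(t-D_i))-\nabla f_i(\tilde x_i(t-D_i)).\tag{4}$$
The first term is the gradient at a predicted model, and the other two correct an earlier prediction error. One value of $G_i(t)$ costs three queries, at points known by time $t-D_i$.

> **Algorithm 2:** `SelfTimed-GD` at node $i$
>
> 1. On $[0,H_i)$, set $\hat g_i(t)=\nabla f_i(0)$.
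> 2. For $k\ge1$, divide the period $[kH_i,(k+1)H_i)$ into $M_i=\lceil\sqrt i\,\rceil$ equal cells. At time $(k-1)H_i$, draw a uniformly random cell $B$, with left endpoint $u$. Compute $G_i(kH_i)$ and $G_i(u)$ by six consecutive queries.
> 3. During that period, set $\hat g_i(t)=G_i(kH_i)+M_i\mathbf 1_B(t)\big(G_i(u)-G_i(kH_i)\big)$.

For a parameter $A>0$, the model moves according to $x'(t)=-\frac1{An}\sum_i\hat g_i(t)$, so its path is piecewise linear. Given a total time $t>\tau_{\max}$, the output is the model at a uniformly random time in $[0,t-\tau_{\max}]$. This method has depth one.

## 4 Convergence Analysis

We now state the lower bounds and the guarantees of the two methods. Proofs are in Section 6. We use the following assumption throughout.

**Assumption 1.** Each $\nabla f_i$ is $K$-Lipschitz.

### 4.1 Strongly Convex Setting

**Assumption 2.** Each $f_i$ is $\mu$-strongly convex, with $0<\mu<K$.

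**Theorem 1 (Strongly Convex Losses, Lower Bound).** Let $\rho$ solve (1). For every algorithm, every $t\ge0$ and every $\epsilon\in(0,1)$, there are losses satisfying Assumptions 1–2, with $x^*\ne0$, such that with probability at least $1-\epsilon$,
$$\|\hat x_t-x^*\|\ge(1-\epsilon)\,e^{-\rho t}\,\|x^*\|.$$

**Theorem 2 (Strongly Convex Losses, Upper Bound).** Under Assumptions 1–2, for every $P\ge1$ and $t\ge3\tau_{\max}$, `SelfTimed-TM` with depth $P$ satisfies
$$\|\hat x_t-x^*\|\le\sqrt{2\kappa(P+1)}\,\exp\Big(-\frac{P}{P+1}\,\rho\,(t-3\tau_{\max})\Big)\|x^*\|.$$

The best exponent at depth $P$ thus lies in $[P\rho/(P+1),\rho]$. Its supremum over all algorithms, randomized or not, is exactly $\rho$.

**Remark 1 (Root mean square).** Write $\varphi(u)=2(\cosh u-1)/(2-e^{-u})$. Then $\varphi(u)\ge u^2/2$ for all $u\ge0$, $\varphi(u)\le u^2$ on $[0,1]$, and $\varphi(u)\sim u^2$ as $u\to0$. Since $\tau_{\max}\le\sqrt n\,\tau_{\rm rms}$, equation (1) gives
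$$1\le\rho\,\tau_{\rm rms}\sqrt{\kappa-1}\le\sqrt2\qquad\text{for }\kappa\ge n+1.$$
The upper bound holds for all $\kappa>1$, and the middle quantity tends to $1$ as $\kappa\to\infty$.

**Remark 2 (Common deadlines).** Consider a method that fixes its query points at the start of each round and discards work unfinished at a common deadline. To converge exactly, it needs a deadline of at least $\tau_{\max}$. Theorem 1, with all times equal to $\tau_{\max}$, bounds its exponent by $-\ln(1-\kappa^{-1/2})/\tau_{\max}$. For large $\kappa$, it therefore loses a factor $\tau_{\max}/\tau_{\rm rms}$, whatever update it uses.

**Remark 3 (Samples).** Suppose node $i$ holds $m$ samples and processes $V_i$ of them per second. Theorem 1 applies with $\tau_i=1/V_i$, by making its samples identical. Theorem 2 applies with $\tau_i=m/V_i$. We do not determine the optimal dependence on $m$.

The limit on the exponent also holds for i.i.d. data. If every sample loss is drawn uniformly from the $n$ hard losses, the hard instance occurs with probability at least $n^{-nm}$, which does not depend on $t$.

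### 4.2 Non-convex Setting

**Assumption 3.** $f(0)-\inf f\le\Delta$, where $\Delta>0$.

Let $\Gamma=\sqrt{1+\ln(\tau_{\rm avg}/\tau_{\rm wk})}$. Note that $1\le\Gamma\le\sqrt{1+\ln(1+\ln n)}$.

**Theorem 3 (Non-convex Losses).** Let $t>\tau_{\max}$.

(i) For every algorithm, there are losses satisfying Assumptions 1 and 3 with
$$\mathbb E\|\nabla f(\hat x_t)\|^2\ge\frac{K\Delta\,\tau_{\rm wk}}{2000\,(t+\tau_{\max})}.$$

(ii) Under Assumptions 1 and 3, `SelfTimed-GD` with $A=660K\tau_{\rm wk}\Gamma$ satisfies
$$\mathbb E\|\nabla f(\hat x_t)\|^2\le\frac{3000\,K\Delta\,\tau_{\rm wk}\,\Gamma}{t-\tau_{\max}}.$$

For $t\ge2\tau_{\max}$ the two bounds differ by a factor $O(\Gamma)$. We do not know whether $\Gamma$ can be removed, or whether the factor two in Theorem 2 is necessary at depth one.

## 5 Examples

The table lists orders of magnitude for three speed profiles. The column $\tau_{\max}$ is the cost under a common deadline, and $\tau_{\rm avg}$ corresponds to $\mathbb E[1/V]$.

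| Computation times | $\tau_{\max}$ | $\tau_{\rm rms}$ | $\tau_{\rm avg}$ | $\tau_{\rm wk}$ |
|---|---|---|---|---|
| $\tau_1=\sqrt n$, all others $1$ | $\sqrt n$ | $1$ | $1$ | $1$ |
| $\tau_1=n$, all others $1$ | $n$ | $\sqrt n$ | $1$ | $1$ |
| $\tau_i=n/i$ | $n$ | $\sqrt n$ | $\log n$ | $1$ |

Take $\kappa\ge n+1$. In the first row, the straggler changes both optimal rates by only a constant factor. In the second, it remains harmless for the non-convex rate, but it lowers the optimal strongly convex exponent by a factor of order $\sqrt n$, although the average time is below $2$. In the third, `SelfTimed-GD` improves on the rate $K\Delta\tau_{\rm avg}/t$ by a factor of order $\log n/\sqrt{\log\log n}$.

## 6 Supplementary Material

### 6.1 Bounding the Progress of an Algorithm

Both lower bounds use the following timed version of the resisting-oracle argument. Coordinates are numbered from $0$, and $\Pi_j$ is the projection onto the coordinates with index less than $j$.

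**Lemma 1.** Let $\delta>0$ and $J=\lfloor t/\delta\rfloor$, and let $0\le d_i\le\tau_i/\delta$ be integers. Let $F_i:\mathbb R^{J+1}\to\mathbb R$ be differentiable. Suppose that, for some $\varsigma>0$,
$$F_i(y)=F_i(\Pi_{j+d_i}y)\quad\text{whenever }0\le j\le J-d_i\text{ and }\|y-\Pi_jy\|<\varsigma.\tag{5}$$
Then for every algorithm, $\mu\ge0$ and $\epsilon>0$, there is a linear isometry $U:\mathbb R^{J+1}\to\ell^2$ with the following property. On the losses $f_i(x)=F_i(U^\top x)+\frac\mu2\|x\|^2$, we have $|(U^\top\hat x_t)_J|\le\epsilon$ with probability at least $1-\epsilon$.

*Proof.* Consider a simulated run up to time $t$. In it, a query to node $i$ started at time $s$ is answered with $F_i\circ\Pi_{j+d_i}$ in place of $F_i$, where $j=\lfloor s/\delta\rfloor$. Since $j+d_i\le\lfloor(s+\tau_i)/\delta\rfloor$, the run before time $(l+1)\delta$ involves only the columns of $U$ with index less than $l$.

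Fix $0<\epsilon'<\min\{\epsilon,\varsigma/\sqrt{J+1}\}$ and choose the columns in order. Suppose those before $l$ have been chosen. The queries started before time $(l+1)\delta$, together with the output if $l=J$, form an almost surely finite random subset of $\ell^2$. The largest absolute value of their $N$-th coordinates tends to zero almost surely as $N\to\infty$. So some unused basis vector has inner product at most $\epsilon'$ in absolute value with all of them, except with probability $\epsilon/(J+1)$. Take it as column $l$.

With probability at least $1-\epsilon$, no exception occurs. Every query $x$ started at time $s$ then satisfies $\|U^\top x-\Pi_jU^\top x\|<\varsigma$ for $j=\lfloor s/\delta\rfloor$. Since (5) holds on an open set, the simulated values and gradients are the true ones. The true run with the same seed therefore coincides with the simulated run. ∎

For a deterministic algorithm making at most $N$ queries, each column can instead be chosen orthogonal to all the preceding vectors. Dimension $N+J+2$ then suffices.

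### 6.2 Proof of Theorem 1

We first construct a function that uses up one node's share of the strong convexity. We then interleave copies of it according to the computation times.

**Lemma 2.** Let $0<\theta<1$, $\nu=\theta^2/(1-\theta^2)$, $0<r<1-\theta$ and $g=(1,r,r^2,\dots)$. There is a convex, $1$-smooth function $h$ on $\ell^2$ with $\nabla h(g)=-\nu g$ and the following property. For every $k\ge0$ there is $\varsigma_k>0$ such that $h(y)=h(\Pi_{k+1}y)$ whenever $\|y-\Pi_ky\|<\varsigma_k$.

*Proof.* Put $\beta=\nu/\theta=(1+\nu)\theta$ and $u_k=\nu\Pi_kg+\beta r^ke_k$. Let $C$ be the closed convex hull of $u_0,u_1,\dots$. It is bounded and contains $\nu g=\lim_k u_k$. Define
$$h(y)=\max_{u\in C}\Big\{\langle u,(1+\nu)g-y\rangle-\tfrac12\|u\|^2\Big\}.$$
This function is convex, and $-\nabla h(y)$ is the projection of $(1+\nu)g-y$ onto $C$. Hence $h$ is $1$-smooth and $\nabla h(g)=-\nu g$.

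Summing a geometric series gives
$$\langle(1+\nu)g,u_j\rangle=\frac{(1+\nu)\nu+\gamma r^{2j}}{1-r^2},\qquad\gamma=(1+\nu)\beta(1-r^2-\theta).$$
Since $r<1-\theta$, we have $\gamma>(1+\nu)\beta\theta(1-\theta)=\beta(\beta-\nu)>0$.

Fix $k$, write $w=(1+\nu)g-y$, and let $u$ be the projection of $w$ onto $C_k=\operatorname{conv}\{u_0,\dots,u_k\}$. The vector $u$ vanishes after coordinate $k$, and its $k$-th coordinate lies in $[0,\beta r^k]$. For $j>k$, the vector $u_j-u_k$ vanishes before coordinate $k$, and its $k$-th coordinate is $-(\beta-\nu)r^k$. Therefore
$$\langle w-u,u_j-u_k\rangle\le-\gamma r^{2k}+\beta(\beta-\nu)r^{2k}+\operatorname{diam}(C)\,\|y-\Pi_ky\|.$$
The right side is negative when $\|y-\Pi_ky\|<\varsigma_k$, for a suitable $\varsigma_k>0$.

By the definition of $u$, we have $\langle w-u,u_j-u\rangle\le0$ for $j\le k$. Adding the case $j=k$ to the displayed inequality extends this to all $j$. Thus $u$ is also the projection of $w$ onto $C$, and the maximum defining $h(y)$ may be taken over $C_k$. That maximum depends only on $\Pi_{k+1}y$. The same reasoning applies at the point $\Pi_{k+1}y$, which proves the claim. ∎

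Now take $0<\delta<\tau_n$ and $d_i=\lfloor\tau_i/\delta\rfloor$. Let $\rho_\delta$ solve (1) for the times $d_i\delta$, so that $\rho\le\rho_\delta\le\rho/(1-\delta/\tau_n)$. Choose $\delta$ and $\rho'>\rho_\delta$ such that $e^{-\rho't}\ge(1-\epsilon/2)e^{-\rho t}$. Put $q=e^{-\rho'\delta}$ and $y^*=(1,q,q^2,\dots)$.

Let $h^{(i)}$ be the function of Lemma 2 for $\theta=1-e^{-\rho_\delta d_i\delta}$ and $r=q^{d_i}$. Define
$$F_i(y)=(K-\mu)\sum_{l=0}^{d_i-1}q^{2l}\,h^{(i)}\big(q^{-l}(y_l,y_{l+d_i},y_{l+2d_i},\dots)\big).$$
The summands use disjoint coordinates, so $F_i$ is convex and $(K-\mu)$-smooth. At $y^*$, the argument of every summand is $(1,r,r^2,\dots)$. Hence
$$\nabla F_i(y^*)=-(K-\mu)\,\varphi(\rho_\delta d_i\delta)\,y^*.$$
By (1), these gradients average to $-\mu y^*$. So $y^*$ minimizes $\frac1n\sum_iF_i+\frac\mu2\|\cdot\|^2$.

In each residue class modulo $d_i$, the first index that is at least $j$ is smaller than $j+d_i$. Lemma 2 therefore gives $F_i(y)=F_i(\Pi_{j+d_i}y)$ whenever $\|y-\Pi_jy\|$ is small enough.

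Let $J=\lfloor t/\delta\rfloor$. Restrict the $F_i$ to the span of $e_0,\dots,e_{J-1}$ and $y^*-\Pi_Jy^*$, and identify this space with $\mathbb R^{J+1}$ by normalizing the last vector. The space contains $y^*$, whose last coordinate is now $q^J\|y^*\|$, and (5) holds.

Apply Lemma 1 with tolerance $\epsilon e^{-\rho t}/2$. The resulting losses satisfy Assumptions 1–2, and $x^*=Uy^*$ has norm at least $1$. With probability at least $1-\epsilon$,
$$\|\hat x_t-x^*\|\ge q^J\|x^*\|-\tfrac\epsilon2e^{-\rho t}\ge(1-\epsilon)e^{-\rho t}\|x^*\|.\qquad∎$$

### 6.3 Proof of Theorem 2

We prove an energy inequality for one register, and then sum it over slots and nodes.

Fix a node and omit its index. Subtract $x^*$ from $a,s,z,\hat z,y$ and $x(t)$, and subtract $\nabla h(x^*)$ from $b$. Replace $h$ by $y\mapsto h(x^*+y)-h(x^*)-\langle\nabla h(x^*),y\rangle$. The updates keep their form, and now $h(0)=0$ and $\nabla h(0)=0$. Define
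$$\Phi(y)=h(y)-\tfrac12\|\nabla h(y)\|^2\ge0,\qquad w(y)=y-\nabla h(y).$$
A convex, $1$-smooth function satisfies $h(y')\ge h(y)+\langle\nabla h(y),y'-y\rangle+\frac12\|\nabla h(y')-\nabla h(y)\|^2$. In the above notation, this reads
$$\Phi(y')\ge\Phi(y)+\langle\nabla h(y),w(y')-w(y)\rangle.\tag{6}$$

Let $y^-$ be the previous query point of a register, initially $-x^*$. Then $s-b=w(y^-)$: this holds initially, and $s^+-b^+=y-\eta-b=w(y)$. Define
$$E(a,b)=\nu\|a\|^2+\frac{\|b\|^2-\theta\langle a,b\rangle}{r},\qquad S=E(a,b)+\frac{\Phi(y^-)}r,$$
$$Q(z)=\langle b+c(z-a)+\nu z,\,z\rangle.$$

**Lemma 3.** We always have $S\ge\frac\nu2\|a\|^2$, and initially $S\le(1+\nu)\|x^*\|^2$. For every input $z$, the value $S^+$ after the update satisfies
$$S^+-r^2S\le(1-r^2)\,Q(z).\tag{7}$$

*Proof.* Minimizing over $b$ gives $E(a,b)\ge(\nu-\theta^2/(4r))\|a\|^2$. The first claim follows because $\theta^2/r=\nu(1+\theta)\le2\nu$.

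Initially $a=y^-=-x^*$ and $b=\nabla h(a)$. Taking $y'=0$ in (6) gives $\Phi(a)\le\langle b,a-b\rangle$. Hence $S\le\nu\|a\|^2+\langle a,b\rangle\le(1+\nu)\|x^*\|^2$.

For (7), put $\sigma=1-r^2=\theta(1+r)=2\theta-\theta^2$. Add (6) at $y'=y^-$ with weight $r^2$ to (6) at $y'=0$ with weight $\sigma$. This gives
$$\Phi(y)-r^2\Phi(y^-)\le\langle\nabla h(y),\,w(y)-r^2(s-b)\rangle=\langle b+\eta,\,\sigma(\hat z-b)-\eta\rangle.\tag{8}$$

Next, $(1+r)z=\hat z+ra$. Since $c=2r\nu/\theta$, we also have $c(z-a)+\nu z=(\nu/\theta)(\hat z-ra)$. Therefore $\sigma Q(z)=\langle\theta b+\nu(\hat z-ra),\,\hat z+ra\rangle$, and so
$$\sigma Q(z)+r^2E(a,b)=\nu\|\hat z\|^2+\theta\langle b,\hat z\rangle+r\|b\|^2.\tag{9}$$

Finally, we claim that
$$E(a^+,b^+)+\frac1r\langle b+\eta,\,\sigma(\hat z-b)-\eta\rangle=\nu\|\hat z\|^2+\theta\langle b,\hat z\rangle+r\|b\|^2.\tag{10}$$
Expanding the left side, with $\theta^2/\nu=1-\theta^2$, gives the following coefficients.

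| Term | Coefficient |
|---|---|
| $\lVert\hat z\rVert^2$ | $\nu$ |
| $\langle b,\hat z\rangle$ | $(\sigma-\theta)/r=\theta$ |
| $\lVert b\rVert^2$ | $(1-\sigma)/r=r$ |
| $\langle\hat z,\eta\rangle$ | $-2\theta+(\sigma-\theta^2)/r=0$ |
| $\langle b,\eta\rangle$ | $(2\theta+(1-\theta^2)-1-\sigma)/r=0$ |
| $\lVert\eta\rVert^2$ | $(1-\theta^2)+(\theta^2+\theta(1-\theta^2)-1)/r=0$ |

This proves (10). Combining (8)–(10) yields (7). ∎

Let $Q_i(t)$ be the value of $Q(x(t))$ for the active register of node $i$. Subtracting (2) from (3) shows that
$$\sum_iQ_i(t)=0\quad\text{for all }t\ge0.\tag{11}$$

Fix $i$ and put $W_k=\int_{I_{i,k}}e^{2\rho_Pt}\,dt$. Let $S_k$ and $S_k^+$ be the values of $S$ before and after the update belonging to slot $k$. Since $Q$ is convex, Jensen's inequality and (7) give
$$\int_{I_{i,k}}e^{2\rho_Pt}Q_i(t)\,dt\ge\frac{W_k}{1-r_i^2}\big(S_k^+-r_i^2S_k\big).\tag{12}$$
We have $S_{k+P+1}=S_k^+$ and $r_i^2W_{k+P+1}=W_k$, so the right side telescopes for each register. The initial terms have total weight
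$$\frac{r_i^2}{1-r_i^2}\sum_{k=0}^PW_k=\frac1{2\rho_P}.$$

Let $k$ be the last slot that ends by time $T$. It exists because $T\ge\tau_{\max}$. Slot $k+1$ is incomplete, and for the analysis we complete it with the centered input $x(t)=0$ after time $T$. This adds nothing to the integral, and (12) still applies because Lemma 3 allows any input.

Slots $k$ and $k+1$ use different registers. We may therefore sum (12) and drop every final term except that of slot $k$, as all are nonnegative. The weight of the remaining term satisfies
$$\frac{2\rho_PW_k}{1-r_i^2}=e^{2\rho_P(k+1)\tau_i/P}\,\frac{1-e^{-2\rho_P\tau_i/P}}{1-e^{-2\rho_P(P+1)\tau_i/P}}\ge\frac{e^{2\rho_P(T-\tau_{\max})}}{P+1}.$$
Using Lemma 3 and returning to the original coordinates, we obtain
$$2\rho_P\int_0^Te^{2\rho_Pt}Q_i(t)\,dt\ge\frac{e^{2\rho_P(T-\tau_{\max})}}{2(P+1)}\,\nu_i\|a_i^+-x^*\|^2-(1+\nu_i)\|x^*\|^2.$$

Sum over $i$. The left side vanishes by (11), and $\sum_i(1+\nu_i)=\kappa\sum_i\nu_i$ by (1). By convexity of the squared norm,
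$$\|\hat x_t-x^*\|^2\le\frac{\sum_i\nu_i\|a_i^+-x^*\|^2}{\sum_i\nu_i}\le2\kappa(P+1)\,e^{-2\rho_P(T-\tau_{\max})}\|x^*\|^2.$$
Substituting $T=t-2\tau_{\max}$ completes the proof. ∎

### 6.4 Proof of Theorem 3

**Lower bound.** We use the function of Carmon et al. (2020), with the constants of Arjevani et al. (2023, Lemma 2). For every $J\ge0$, it is a $152$-smooth function $F:\mathbb R^{J+1}\to\mathbb R$ such that:

- $F(0)-\inf F\le12(J+1)$;
- $\|\nabla F(y)\|\ge1$ whenever $|y_J|<1$;
- $F(y)=F(\Pi_{j+1}y)$ whenever $|y_l|<1/2$ for all $l\ge j$.

Choose $k$ with $k\tau_k/n=\tau_{\rm wk}$, and put $\delta=\tau_k$ and $J=\lfloor t/\delta\rfloor$. For $i\le k$, let $F_i(y)=(K\lambda^2/152)F(y/\lambda)$ and $d_i=1$. For $i>k$, let $F_i=0$ and $d_i=0$. Choose $\lambda>0$ such that
$$\frac kn\cdot\frac{K\lambda^2}{152}\cdot12(J+1)=\Delta.$$
Apply Lemma 1 with $\mu=0$ and tolerance $\min\{\lambda/2,0.05\}$. The resulting losses satisfy Assumptions 1 and 3. With probability at least $0.95$,
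$$\|\nabla f(\hat x_t)\|^2\ge\Big(\frac{kK\lambda}{152n}\Big)^2=\frac{kK\Delta}{1824\,n(J+1)}\ge\frac{K\Delta\,\tau_{\rm wk}}{1824\,(t+\tau_{\max})}.$$
Taking expectations proves (i).

**Upper bound.** Let $T=t-\tau_{\max}$. For the analysis, extend the path $x$ to be constant after $T$. We write $\|\cdot\|_2$ for the $L^2$ norm in time. The path is Lipschitz with a deterministic bound, by induction over the finitely many periods, so all expectations below are finite.

We first bound the total error of the predicted gradients. The triangle inequality would give a bound of order $\tau_{\rm avg}$. We do better because nodes of very different speeds err at different frequencies.

**Lemma 4.** For every such path,
$$\Big\|\frac1n\sum_iG_i-\nabla f(x)\Big\|_2\le120\,K\tau_{\rm wk}\Gamma\,\|x'\|_2.$$

*Proof.* Put $w_i=\nabla f_i(x)-\nabla f_i(\tilde x_i)$. By (4), $G_i-\nabla f_i(x)=w_i(\cdot-D_i)-w_i$. Each $w_i$ is compactly supported, with
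$$\|w_i\|_2\le K\|x-\tilde x_i\|_2,\qquad\|w_i'\|_2\le4K\|x'\|_2.$$

Let $D=12\tau_{\rm wk}$ and $R=\tau_{\rm avg}/\tau_{\rm wk}\ge1$. At frequency $\omega\neq0$, put $s_i=|\omega|D_i$. The fraction of nodes with $s_i\ge s$ is at most $|\omega|D/s$. Hence every nondecreasing Lipschitz function $\psi$ with $\psi(0)=0$ satisfies
$$\frac1{n|\omega|}\sum_i\psi(s_i)\le D\int_0^\infty\frac{\psi'(s)}s\,ds.\tag{13}$$

The function $x-\tilde x_i$ is a second difference of $x$. It is thus obtained from $x'$ by a Fourier multiplier of modulus at most $\min(s_i,2)^2/|\omega|$. The square of this bound, divided by $D_i$, is at most $\min(s_i,2)^3/|\omega|$. Plancherel's theorem and (13) give
$$\frac1n\sum_i\frac{\|w_i\|_2^2}{D_i}\le6DK^2\|x'\|_2^2.\tag{14}$$

Split $w_i(\cdot-D_i)-w_i$ into a high-frequency part, where $s_i>2R$, and the remaining low-frequency part. The high part has norm at most
$$2\cdot\frac{D_i}{2R}\,\|w_i'\|_2\le\frac{4KD_i}{R}\,\|x'\|_2.$$
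The average of these bounds over $i$ is $4KD\|x'\|_2$.

The low part is $L_iw_i$, where $L_i$ is a Fourier multiplier of modulus at most $\min(s_i,2)\mathbf 1\{s_i\le2R\}$. Apply (13) with $\psi(s)=\min(s^3,4s,8R)$. For every $v$ with $\|v\|_2=1$, this gives
$$\frac1n\sum_iD_i\|L_i^*v\|_2^2\le D(6+4\ln R)\le6D\Gamma^2.$$
By Cauchy–Schwarz and (14), $\frac1n\sum_i\langle w_i,L_i^*v\rangle\le6KD\Gamma\|x'\|_2$. Taking the supremum over $v$ and adding the high parts gives the bound $10KD\Gamma\|x'\|_2$. ∎

It remains to bound the sampling error. By (4), $\|G_i'\|_2\le7K\|x'\|_2$. Let $\bar G_i$ equal, on each cell, the value of $G_i$ at the left endpoint. Then $\|\bar G_i-G_i\|_2\le(H_i/M_i)\|G_i'\|_2$. Using $\tau_i/n\le\tau_{\rm wk}/i$ and $\sum_ii^{-3/2}<2.613$, we get
$$\Big\|\frac1n\sum_i(\bar G_i-G_i)\Big\|_2\le42K\tau_{\rm wk}\|x'\|_2\sum_ii^{-3/2}\le110K\tau_{\rm wk}\|x'\|_2.\tag{15}$$

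Let $\xi_{i,k}$ be the restriction of $\hat g_i-\bar G_i$ to the part of period $k$ that lies in $[0,T]$. It vanishes for $k=0$. For $k\ge1$, the function $G_i$ on that period is determined before its cell is drawn. So $\xi_{i,k}$ is determined by that draw and the earlier ones, and has mean zero given the earlier ones.

Ordered by drawing time, with ties broken arbitrarily, the $\xi_{i,k}$ are therefore martingale differences in $L^2$. Moreover,
$$\mathbb E\|\xi_{i,k}\|_2^2\le M_iH_i^2\,\mathbb E\int_{kH_i}^{(k+1)H_i}\|G_i'(s)\|^2\,ds.$$
Put $X^2=\mathbb E\|x'\|_2^2$. Orthogonality and $M_i\le2\sqrt i$ give
$$\mathbb E\Big\|\frac1n\sum_{i,k}\xi_{i,k}\Big\|_2^2\le2\cdot42^2K^2\tau_{\rm wk}^2X^2\sum_ii^{-3/2}\le(97K\tau_{\rm wk}X)^2.\tag{16}$$

Let $e=\frac1n\sum_i\hat g_i-\nabla f(x)$ on $[0,T]$. Lemma 4, (15) and (16) yield
$$(\mathbb E\|e\|_2^2)^{1/2}\le330K\tau_{\rm wk}\Gamma X=AX/2.$$
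Since $\nabla f(x)=-Ax'-e$ on $[0,T]$,
$$-\Delta\le\mathbb Ef(x(T))-f(0)=\mathbb E\int_0^T\langle\nabla f(x(s)),x'(s)\rangle\,ds\le-\frac A2X^2.$$
Thus $X^2\le2\Delta/A$, and
$$\mathbb E\int_0^T\|\nabla f(x(s))\|^2\,ds\le\Big(\frac{3AX}2\Big)^2\le\frac92A\Delta\le3000\,K\Delta\,\tau_{\rm wk}\Gamma.$$
Dividing by $T$ proves (ii). ∎
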